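# FOLLOWING THE VALLEY: AN ELEMENTARY CONVERGENCE PROOF FOR MULTI-MODAL ASSOCIATIVE MEMORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An associative memory returns a definite answer only if its dynamics settle on one state. Agliari, Barra, Ladiana and Lepre prove this for the Multi-modal Transformer Associative Memory (mTAM): the energy decreases, and every trajectory has finite length and converges to a stationary point. Their proof imports its hard step, the Łojasiewicz gradient inequality, from real-analytic geometry. We prove the whole theorem, including its Kurdyka–Łojasiewicz clause, using only calculus on manifolds and Sard's theorem. On each energy level we minimize the logarithm of the slope, tilted by a small linear term. The minimizers lie on one smooth curve, and a short Rolle-type induction cuts that curve into finitely many monotone arcs. Bounded monotone arcs have finite length, and this bounds the length of the trajectory.

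## 1 INTRODUCTION

Energy descent does not by itself make a dynamical system converge. For the softmax update of a Modern Hopfield Network (Ramsauer et al., 2020), convexity shows that the *squares* of the step lengths are summable, which leaves room for endless drift. The main theorem of Agliari et al. (2026, Theorem 1) excludes such drift in the multi-modal setting: the step lengths themselves are summable.

Their proof cites the gradient inequality of Łojasiewicz (1965), in the uniform version of Bolte et al. (2014). The same inequality underlies the related results for mean shift (Yamasaki & Tanaka, 2023) and Hopfield retrieval (Fang et al., 2026; Villatoro, 2026). Its standard proofs in arbitrary dimension require the structure theory of semianalytic or o-minimal sets (Łojasiewicz, 1965; Kurdyka, 1998) or resolution of singularities (Feehan, 2019). A second route comes from the finiteness of the critical set of a Gaussian mixture (Wang, 2026; Okuno, 2026; Améndola & Rodriguez, 2026). That result uses analytic curve selection and Ax's transcendence theorem. It yields a single limit point, but does not by itself give finite length.

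We replace this machinery by two short lemmas, both proved in full. Lemma 1 counts the arcs of a curve defined by exponential polynomials. Lemma 2 finds such a curve along which the slope of the energy is within a constant factor of its minimum on each level. Theorem 1 then follows by integration in one variable. Besides the implicit function theorem, we use two textbook facts (Milnor, 1965): a connected smooth curve without boundary is an open interval or a circle, and the critical values of a $C^\infty$ map have measure zero (Sard's theorem). Appendix A contains the entire proof.

## 2 THE RETRIEVAL FRAMEWORK

The model has $L$ layers with states $z^{(a)}\in\mathbb R^d$, keys $k^{(b)}_\mu\in\mathbb R^d$ for $\mu=1,\dots,K$, a row-stochastic matrix $\bar A$, and an inverse temperature $\tilde\beta>0$. Put $n=Ld$. Stack the states into $z\in\mathbb R^n$, and define $\xi_\mu\in\mathbb R^n$ by $\xi_\mu^{(a)}:=\sum_b\bar A_{ab}k_\mu^{(b)}$. The global score of prototype $\mu$ is then $\langle z,\xi_\mu\rangle$.

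**Energy and consensus update.** Define

$$
Z(z):=\sum_{\mu=1}^K e^{\tilde\beta\langle z,\xi_\mu\rangle},\qquad
\mathcal V:=\tilde\beta^{-1}\log Z,\qquad
\mathcal E(z):=\tfrac12\|z\|^2-\mathcal V(z)+C_{\rm shift}.
\tag{1}
$$

Write $g:=\nabla\mathcal E$, $H:=\nabla^2\mathcal E$ and $p_\mu(z):=e^{\tilde\beta\langle z,\xi_\mu\rangle}/Z(z)$. The mTAM update is

$$
z_{t+1}=\sum_\mu p_\mu(z_t)\,\xi_\mu=\nabla\mathcal V(z_t)=z_t-g(z_t).
\tag{2}
$$

Since $\mathcal V$ grows at most linearly, $\mathcal E$ is bounded below and has compact sublevel sets. We allow any value of $C_{\rm shift}$, so any chosen energy level can be moved to zero.

**Theorem 1** (Descent and Finite-Length Convergence; Agliari et al., 2026)**.** *The following hold for all keys, all $\bar A$ and $\tilde\beta$ as above, and every $z_0\in\mathbb R^n$.*

***(i)*** *Each step satisfies*

$$
\mathcal E(z_{t+1})\le\mathcal E(z_t)-\tfrac12\|z_{t+1}-z_t\|^2,
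\tag{3}
$$

*and $\mathcal E(z_{t+1})=\mathcal E(z_t)$ exactly when $z_t$ is stationary. For $t\ge1$, the state $z_t^{(a)}$ lies in $\sum_b\bar A_{ab}\operatorname{conv}\{k^{(b)}_\mu\}_\mu$, hence in the convex hull of the memory banks.*

***(ii)*** *For each $c_0\in\mathbb R$ there are $\eta>0$ and a continuous, non-increasing, integrable $w:(0,\eta]\to(0,\infty)$ such that*

$$
w(\mathcal E(z)-c_0)\,\|g(z)\|\ge1\qquad\text{whenever }0<\mathcal E(z)-c_0<\eta.
\tag{4}
$$

*Moreover, $\sum_t\|z_{t+1}-z_t\|<\infty$, and $z_t$ converges to a stationary point.*

Inequality (4) is the Kurdyka–Łojasiewicz inequality as defined by Bolte et al. (2014), with concave desingularizing function $s\mapsto\int_0^s w$. Here it is proved rather than quoted.

## 3 CONVERGENCE THEORY: VALLEYS CONTROL THE LENGTH

**Exponential curves.** A map has *type $(k,D)$* if its components are polynomials of degree at most $D$ in the coordinates and in $k$ common exponentials $e^{\ell_1},\dots,e^{\ell_k}$, where the $\ell_i$ are linear forms. We call such maps *exponential polynomials*. Partial differentiation preserves the type.

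**Lemma 1** (Finitely Many Arcs)**.** *Let $(G,J):\mathbb R^{m+1}\to\mathbb R^m\times\mathbb R$ have type $(k,D)$, and put $\mathcal C:=\{G=0,\ J\ne0\}$. Suppose that $h:\mathbb R^{m+1}\to\mathbb R$ is smooth and that $\det\mathrm D(G,h)\ne0$ on $\mathcal C$. Then $\mathcal C$ is a smooth curve, and $h$ maps each component diffeomorphically onto an open interval. The number of components is bounded in terms of $m,k,D$ alone.*

**The tilted valley.** The points of least slope on the energy levels need not form a curve. We therefore minimize $\log\|g(y)\|-\langle\omega,y\rangle$ on each level, for a small fixed vector $\omega$. The Lagrange condition is

$$
\nabla\log\|g(y)\|-\lambda\,g(y)=\omega.
\tag{5}
$$

These are $n$ equations in $n+1$ unknowns, with $\omega$ alone on the right. By Sard's theorem they define a smooth curve for almost every $\omega$. Because the tilt acts on the *logarithm*, it changes the minimal slope by a bounded factor, however small that slope is. Applying Lemma 1 to this curve gives the following.

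**Lemma 2** (Monotone Valley Lines)**.** *There are $\eta\in(0,1)$ and finitely many smooth bounded curves $y_j:(0,\eta]\to\mathbb R^n$ such that, with $\rho_j(c):=\|g(y_j(c))\|$:*

*(a) $\mathcal E(y_j(c))=c$;*

*(b) $\rho_j$ and every coordinate of $y_j$ are monotone;*

*(c) if $0<\mathcal E(z)<\eta$, then $\rho_j(\mathcal E(z))\le8\|g(z)\|$ for some $j$.*

Differentiating (a) gives $1/\rho_j\le\|y_j'\|$, and the right side is integrable by (b). By (c), the functions $1/\rho_j$ then supply the weight $w$ in (4).

## 4 CONCLUSION, LIMITATIONS & FUTURE WORK

Finite-length convergence of mTAM follows from the geometry of the single explicit curve (5). The proof needs no curve selection, stratification, Weierstrass preparation, resolution of singularities or o-minimality. Since (4) holds on a whole band of energy levels, the analysis of the limit set and the uniformization step also disappear.

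**Attribution and positioning.** The closest earlier work is the valley, or *talweg*, method of Kurdyka (1998) and D'Acunto & Kurdyka (2005; 2021). The last of these also bounds gradient trajectories of quasipolynomials. Bolte et al. (2010) characterize the Kurdyka–Łojasiewicz inequality through talwegs of finite length.

Lemma 1 is a special case of the finiteness theory of Khovanskii (1980), and the induction on exponentials is his. Our short version uses two classical devices, the Bezoutian determinant and Rabinowitsch's auxiliary variable. The descent estimate is the Concave–Convex Procedure argument (Yuille & Rangarajan, 2003). The closing telescoping sum is standard (Absil et al., 2005), and both steps appear in Agliari et al. (2026).

Our contribution is to obtain the valley from the tilt (5), in place of definable selection or a perturbation of the energy, and to assemble a complete elementary proof around it. Generic linear perturbation is itself a familiar device from Morse theory.

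**Limitations & future work.** The argument uses the exponential form of the energy, and we make no claim about general analytic functions. Agliari et al. also use a power-law form of (4) in their appendix to discuss rates. Theorem 1 does not need it, but Appendix B recovers it from the same curve with two standard facts about local rings. That argument gives no explicit exponent, and a bound in terms of $n$ and $K$ would be a natural next step.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

E. Agliari, A. Barra, A. Ladiana, and A. Lepre. Thermodynamic binding: Freezing chimeric states in multi-modal associative memories. 2026.

C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. *arXiv:2608.28558*, 2026.

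J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the AMS*, 362(6):3319–3363, 2010.

J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146:459–494, 2014.

D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Annales Polonici Mathematici*, 87:51–61, 2005.

D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Annales Polonici Mathematici*, 127:13–50, 2021.

Y. Fang, Y. Xie, and X. Ran. HoReN: Normalized Hopfield retrieval for large-scale sequential model editing. *arXiv:2605.08143*, 2026.

P. M. N. Feehan. Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. *Geometry & Topology*, 23:3273–3313, 2019.

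A. G. Khovanskii. On a class of systems of transcendental equations. *Soviet Mathematics Doklady*, 22(3):762–765, 1980.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783, 1998.

S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.

H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.

J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. *arXiv:2608.30334*, 2026.

H. Ramsauer et al. Hopfield networks is all you need. *arXiv:2008.02217*, 2020.

J. M. Ruiz. *The Basic Theory of Power Series*. Vieweg, 1993.

F. R. Villatoro. Basin-preserving discretizations of modern Hopfield retrieval dynamics: Energy cells, dissipation, and the attention limit. *arXiv:2608.21304*, 2026.

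H. Wang. On finite Gaussian mixtures: Finiteness of the number of modes and an application to NPMLE. *arXiv:2608.16675*, 2026.

R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. *arXiv:2305.08463*, 2023.

A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation*, 15(4):915–936, 2003.

## A Formal Derivations: Convergence Analysis

We use the following consequence of the implicit function theorem throughout. Where $G:\mathbb R^{m+1}\to\mathbb R^m$ has rank $m$, its zero set is a smooth curve. At a point of that curve, $\det\mathrm D(G,h)\neq0$ exactly when the derivative of $h$ along the curve is nonzero.

### A.1 Finitely Many Arcs

*Proof of Lemma 1.* The hypothesis makes $\mathcal C$ a smooth curve on which $h$ has no critical point. So no component is a circle, and $h$ maps each component diffeomorphically onto an open interval.

Call a zero of $F:\mathbb R^m\to\mathbb R^m$ *nondegenerate* if $\det\mathrm DF\ne0$ there. We prove the following two statements together, for all $m$ and $D$, by induction on $k$.

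- $(\mathrm Z_k)$: the number of nondegenerate zeros of a map $F:\mathbb R^m\to\mathbb R^m$ of type $(k,D)$ is bounded in terms of $m,k,D$.
- $(\mathrm C_k)$: the number of components of a curve as in the lemma is bounded in terms of $m,k,D$.

**1. $(\mathrm Z_0)$ holds.** For a nondegenerate zero $s$ of the polynomial map $F$, write

$$
F(x)=M_s(x)(x-s),\qquad M_s(x):=\int_0^1\mathrm DF\big(s+\tau(x-s)\big)\,d\tau .
$$

The polynomial $\det M_s$ is nonzero at $s$ and vanishes at every other zero of $F$. These polynomials are therefore linearly independent. They have degree at most $mD$, so there are at most $\binom{mD+m}{m}$ of them.

**2. $(\mathrm Z_k)$ implies $(\mathrm C_k)$.** The curve $\mathcal C$ is diffeomorphic to the closed set

$$
\widehat{\mathcal C}:=\{(x,v)\in\mathbb R^{m+2}: G(x)=0,\ vJ(x)=1\},
$$

whose defining equations have independent differentials. Each component of $\widehat{\mathcal C}$ is closed and noncompact, hence unbounded. So any $N$ given components all meet the sphere $\|x\|^2+v^2=r$ once $r$ is large. By Sard's theorem, choose such an $r$ that is a regular value of $\|x\|^2+v^2$ on $\widehat{\mathcal C}$. Then the map

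$$
\big(G,\ vJ-1,\ \|x\|^2+v^2-r\big)
$$

has at least $N$ nondegenerate zeros. It has type $(k,D+2)$ for every $r$, so $(\mathrm Z_k)$ bounds $N$.

**3. $(\mathrm C_k)$ implies $(\mathrm Z_{k+1})$.** Write $F(x)=G(x,e^{\ell(x)})$, where $G(x,u)$ has type $(k,D)$. Set

$$
h(x,u):=ue^{-\ell(x)},\qquad
J:=e^{\ell}\det\mathrm D(G,h)=\det\begin{pmatrix}\partial_xG&\partial_uG\\-u\,\nabla\ell^{\top}&1\end{pmatrix}.
$$

The exponential $e^\ell$ has cancelled, so $(G,J)$ has type $(k,mD+1)$, and $(\mathrm C_k)$ applies to $\mathcal C=\{G=0,\ J\ne0\}$. The Schur complement formula and the chain rule give $J(x,e^{\ell(x)})=\det\mathrm DF(x)$. Hence the nondegenerate zeros of $F$ correspond to the points of $\mathcal C$ with $h=1$. Each component contains at most one such point. □

### A.2 Monotone Valley Lines

*Proof of Lemma 2.* Choose $R>0$ with $\|z\|\le R$ on $\{\mathcal E\le1\}$. On $\{g\neq0\}\times\mathbb R$ define

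$$
\Phi(z,\lambda):=\nabla\log\|g(z)\|-\lambda g(z)=\frac{Hg}{\|g\|^2}-\lambda g .
$$

By Sard's theorem, $\Phi$ has a regular value $\omega$ with $\|\omega\|\le1/R$. Then $\mathcal T:=\Phi^{-1}(\omega)$ is a smooth curve, possibly empty.

**1. Clearing denominators.** Let $h$ range over $\mathcal E$, $\|g\|^2$ and the $n$ coordinates of $z$. By (1), $Zg$ and $Z^2H$ are exponential polynomials. Hence so are $Z^3\nabla h$ and

$$
G:=Z^3\big(Hg-\|g\|^2(\lambda g+\omega)\big),\qquad J_h:=Z^5\|g\|^2\det\mathrm D(G,h).
$$

Where $g\ne0$, the map $G$ equals $\Phi-\omega$ times the positive function $Z^3\|g\|^2$. So $\{G=0,\ J_h\ne0\}$ is exactly the part of $\mathcal T$ where the derivative of $h$ along $\mathcal T$ is nonzero.

**2. Monotone branches.** Apply Lemma 1 to $(G,J_{\mathcal E})$ and the function $\mathcal E$. The set $\{G=0,\ J_{\mathcal E}\ne0\}$ is a finite union of arcs

$$
c\mapsto(y_j(c),\lambda_j(c)),\qquad c\in I_j,\qquad \mathcal E(y_j(c))=c,
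$$

where each $I_j$ is an open interval. Apply the lemma again to $(G,J_{\mathcal E}J_h)$ and $\mathcal E$. Each set $\{c\in I_j:(h\circ y_j)'(c)\ne0\}$ is then a finite union of open intervals.

Choose $\eta\in(0,1)$ so that $(0,\eta]$ contains no endpoint of these intervals or of any $I_j$. Each $I_j$ either contains $(0,\eta]$ or misses it, and we keep only the arcs of the first kind. On $(0,\eta]$ we have $\|y_j\|\le R$, and each $(h\circ y_j)'$ vanishes everywhere or nowhere. This proves (a) and (b).

**3. Comparison of slopes.** Call $c\in(0,\eta)$ *good* if it is a regular value of both $\mathcal E$ and $\mathcal E|_{\mathcal T}$. By Sard's theorem, good values are dense.

Suppose $c=\mathcal E(z)$ is good. Let $y$ minimize $\log\|g(y)\|-\langle\omega,y\rangle$ on the compact hypersurface $\{\mathcal E=c\}$. By Lagrange's rule, $(y,\lambda)\in\mathcal T$ for some $\lambda$. Since $c$ is regular for $\mathcal E|_{\mathcal T}$, we have $y=y_j(c)$ for some $j$. Minimality gives

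$$
\rho_j(c)\le e^{\langle\omega,\,y-z\rangle}\|g(z)\|\le e^2\|g(z)\|\le8\|g(z)\|.
$$

Finally, $\mathcal E$ is analytic and nonconstant, so it is constant on no ball. Every $z$ with $0<\mathcal E(z)<\eta$ is therefore a limit of points on good levels. The inequality $\min_j\rho_j(\mathcal E(z))\le8\|g(z)\|$ passes to the limit, which proves (c). □

### A.3 Descent and Finite-Length Convergence

*Proof of Theorem 1.*

**1. Descent and boundedness.** The second derivative of $\mathcal V$ in a direction $\delta$ is $\tilde\beta\operatorname{Var}_{\mu\sim p}\langle\xi_\mu,\delta\rangle\ge0$, so $\mathcal V$ is convex. With $\delta:=z_{t+1}-z_t=-g(z_t)$, this gives

$$
\mathcal E(z_{t+1})-\mathcal E(z_t)\le\langle z_t,\delta\rangle+\tfrac12\|\delta\|^2-\langle\nabla\mathcal V(z_t),\delta\rangle=-\tfrac12\|\delta\|^2 .
$$

In particular, the energy is unchanged exactly when $g(z_t)=0$. By (2), $z_{t+1}^{(a)}=\sum_b\bar A_{ab}\sum_\mu p_\mu(z_t)k^{(b)}_\mu$. This proves (i).

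**2. The gradient inequality.** Shift the energy so that $c_0=0$, and take the curves of Lemma 2. Differentiating (a) gives

$$
1=\langle g(y_j),y_j'\rangle\le\rho_j\sum_{i=1}^n|y_{j,i}'|.
$$

Each coordinate $y_{j,i}$ is bounded and monotone, so $1/\rho_j$ is integrable on $(0,\eta]$. Define

$$
w(c):=1+8\sum_j\max\Big\{\frac1{\rho_j(c)},\frac1{\rho_j(\eta)}\Big\}.
$$

This function is positive, continuous and integrable. It is non-increasing because each $\rho_j$ is monotone. Property (c) gives (4).

**3. Finite length.** By (i), $\mathcal E_t:=\mathcal E(z_t)$ decreases to a finite limit, which we shift to $0$. If some $\mathcal E_t=0$, the trajectory is constant from then on by (3). Otherwise $0<\mathcal E_t<\eta$ for all $t\ge T$, for some $T$. For these $t$, (3) and (4) give

$$
\int_{\mathcal E_{t+1}}^{\mathcal E_t}w\ \ge\ w(\mathcal E_t)\,(\mathcal E_t-\mathcal E_{t+1})\ \ge\ \tfrac12w(\mathcal E_t)\|g(z_t)\|^2\ \ge\ \tfrac12\|z_{t+1}-z_t\|.
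$$

Summing, $\sum_{t\ge T}\|z_{t+1}-z_t\|\le2\int_0^{\eta}w<\infty$. Hence $z_t$ converges to a point $z^*$, and $g(z^*)=\lim_t(z_t-z_{t+1})=0$. □

*Remark 1* (The equality case). We have stated the equality clause as in Theorem 3 of Agliari et al. (2026). Their Theorem 1 can also be read as a claim about equality in (3) itself. By Step 1, that equality holds exactly when $\mathcal V$ is affine on $[z_t,z_{t+1}]$, that is, when $\langle\xi_\mu,\delta\rangle$ does not depend on $\mu$. For $t\ge1$, the vector $\delta$ is a difference of convex combinations of the $\xi_\mu$, so this forces $\langle\delta,\delta\rangle=0$. Thus the second reading also holds for $t\ge1$. It can fail at $t=0$: when $K=1$, (3) is an equality for every $z_0$.

## B Formal Derivations: Power-Law Rates

This appendix is not used in the proof of Theorem 1. It relies on two standard facts. The ring of real-analytic germs at a point of $\mathbb R^{n+1}$ is a regular local ring of dimension $n+1$ (Ruiz, 1993). The localization of a regular local ring at a prime ideal is regular (Matsumura, 1986, Theorem 19.3).

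**Proposition 1** (Power-Law Form)**.** *With $\eta$ as in Lemma 2, there are $\theta\in(\frac12,1)$ and $C>0$ such that $\mathcal E(z)^\theta\le C\|g(z)\|$ whenever $0<\mathcal E(z)<\eta$. If a trajectory has limiting energy $0$, then $\mathcal E(z_t)=O(t^{-1/(2\theta-1)})$.*

*Proof.* Since $\eta<1$, we may always enlarge $\theta$. By Lemma 2(c), it therefore suffices to prove $c^\theta\le C\rho_j(c)$ on each branch separately. Fix a branch and drop the index $j$. The claim is immediate if $\inf\rho>0$. Otherwise $\rho$ is non-decreasing and $\rho(0^+)=0$. Let $y^*:=y(0^+)$ and $r(c):=\|y(c)-y^*\|$, which is positive because $\mathcal E(y^*)=0$.

**1. A bounded multiplier.** In the variable $\sigma:=\lambda\|g\|^2$, the branch solves

$$
\widetilde G(z,\sigma):=Hg-\sigma g-\|g\|^2\omega=0.
$$

This change of variable is a diffeomorphism where $g\ne0$, so $\mathrm D\widetilde G$ has rank $n$ along the branch. Taking the inner product with $g$ gives $\sigma=\langle g,Hg\rangle/\|g\|^2-\langle\omega,g\rangle$, so $\sigma$ is bounded on the branch.

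**2. For some $N$, we have $r(c)^N\le\rho(c)$ for all small $c$.** Suppose not. Then there are $c_i\to0$ with $\rho(c_i)<r(c_i)^i$, and we may assume that $s_i:=(y(c_i),\sigma(c_i))$ converges. Let $(\mathcal O,\mathfrak m)$ be the local ring of analytic germs at the limit. Fix a nonprincipal ultrafilter on the indices, and let "for most $i$" mean for all $i$ in some member of it. Define

$$
\mathfrak p:=\{f\in\mathcal O: f(s_i)=0\text{ for most }i\},
$$

$$
\mathfrak q:=\{f\in\mathcal O:\text{for each }N,\ |f(s_i)|\le r(c_i)^N\text{ for most }i\}.
$$

Both are proper ideals, since germs are locally bounded and $r(c_i)\to0$. Their complements are closed under products, so both are prime. The germs $\|g\|^2$ and $\|z-y^*\|^2$ show that $\mathfrak p\subsetneq\mathfrak q\subsetneq\mathfrak m$.

The $n$ components of $\widetilde G$ lie in $\mathfrak p$, while some $n\times n$ minor of $\mathrm D\widetilde G$ does not. Let $\kappa$ be the residue field of $\mathcal O_{\mathfrak p}$. Taking gradients defines a $\kappa$-linear map $\mathfrak p\mathcal O_{\mathfrak p}/\mathfrak p^2\mathcal O_{\mathfrak p}\to\kappa^{n+1}$, which therefore has rank at least $n$. Since $\mathcal O_{\mathfrak p}$ is regular, $\mathfrak p$ has height at least $n$. The chain above now gives $\dim\mathcal O\ge n+2$, a contradiction.

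**3. Integration.** For small $c$, monotonicity of $\rho$ and of the coordinates of $y$ gives

$$
c=\int_0^c\langle g(y),y'\rangle\le\rho(c)\,\|y(c)-y^*\|_1\le\sqrt n\,\rho(c)^{1+1/N}.
$$

This is the required bound near $0$, for any $\theta\ge N/(N+1)$. It extends to $(0,\eta]$ after enlarging $C$.

**4. The rate.** We may assume $\mathcal E_t>0$ for all $t$. For large $t$, convexity of $s\mapsto s^{1-2\theta}$ and (3) give

$$
\mathcal E_{t+1}^{1-2\theta}-\mathcal E_t^{1-2\theta}\ge(2\theta-1)\,\mathcal E_t^{-2\theta}\,(\mathcal E_t-\mathcal E_{t+1})\ge\frac{2\theta-1}{2C^2}.
$$

Summing over $t$ proves the stated rate. □
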